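\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{Th}{Theorem}
\newtheorem{Lem}[Th]{Lemma}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}

\title{Independence thresholds for functional central limit theorems
in regularly varying urn models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chebunin and Zuyev proved a functional central limit theorem for the
occupancy, odd-occupancy and missing mass processes generated by $n$
independent balls in an infinite urn scheme that is regularly varying
with index $\theta\in(0,1]$. We find how large $k$ must be for the
theorem to hold whenever every $k$ of the balls are independent. For
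urn probabilities $p_i\sim ci^{-1/\theta}$ with $\theta<1$, the
odd-occupancy process always has its Gaussian limit in the uniform
metric if and only if $k\gg\sqrt n$, and in $L^2[0,1]$ if and only if
$k\gg n^{\theta/(2\theta+1)}$. For the same probabilities, the threshold
for the other two processes is $\theta\log_\varphi n+O(\log\log n)$,
where $\varphi$ is the golden ratio. The lower bounds come from
explicit constructions.
\end{abstract}

\section{Introduction}

Suppose that $n$ balls are thrown into urns $1,2,\dots$, and that the
urn $X_l$ receiving the $l$th ball has the distribution
$\P(X_l=i)=p_i$, where $p_1\ge p_2\ge\dots>0$. Let
$J_i(m)=\sum_{l\le m}\one\{X_l=i\}$. After $m$ throws, the number of
occupied urns, the number of odd urns and the scaled missing mass are
\begin{gather*}
R_m=\sum_i\one\{J_i(m)>0\},\qquad U_m=\sum_i\one\{J_i(m)\text{ is odd}\},\\
M_m=m\sum_i p_i\one\{J_i(m)=0\}.
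\end{gather*}
Throughout the paper we impose Karlin's condition \cite{Karlin}
\begin{equation}\label{al}
\alpha(x)=\#\{i:\ p_i\ge1/x\}\ \text{ is regularly varying with index }
\theta\in(0,1].
\end{equation}
The function $\Phi(x)=\sum_i(1-e^{-xp_i})$ is then regularly varying with
the same index, $\alpha=O(\Phi)$, $\Phi(x)=o(x)$, and
$\Phi\sim\Gamma(1-\theta)\alpha$ if $\theta<1$, see \cite{Karlin,GHP}.
Put $\beta=\alpha$ if $\theta<1$ and $\beta=\Phi$ if $\theta=1$, and let
$b_R=b_U=\beta$, $b_M=\alpha$. The symbols $\P_0$ and $\E_0$ always refer
to independent balls. For $F\in\{R,U,M\}$ define
\[
F_n(t)=\frac{F_{[nt]}-\E_0F_{[nt]}}{(b_F(n))^{1/2}},\qquad t\in[0,1].
\]

For independent balls, functional central limit theorems (FCLTs) were
obtained in \cite{DW} for $R$ and $U$ when $\theta<1$, in \cite{CK} for
the occupancy counts, and in \cite{GW} for weighted counts. Chebunin and
Zuyev \cite{CZ} showed that under \eqref{al} the process
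$(R_n(t),U_n(t),M_n(t))$ converges weakly in the uniform metric to a
continuous centred Gaussian process $(\rho,\upsilon,\mu)$. Its covariances
are the limits of the normalised covariances of the Poissonised model.
We shall not need their explicit form.

We ask how far the independence assumption in this theorem can be
weakened. A \emph{$k_n$-wise independent scheme} is a choice, for every
$n$, of variables $X_1,\dots,X_n$ with distribution $(p_i)$ such that
any $k_n$ of them are independent. Here $1\le k_n\le n$, and the joint law
may depend on $n$. This is the usual model for balls placed by a hash
function, and both $R$ and $U$ are used in hashing algorithms
\cite{KNW,MPP}.

For sums of bounded identically distributed variables, no fixed $k$
guarantees the central limit theorem \cite{Pruss}, while any
$k_n\to\infty$ does, by the method of moments. Kane, Nelson and Woodruff
\cite{KNW} showed that slightly less than logarithmic independence
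approximately preserves the mean and variance of $R$ for lightly loaded
equiprobable urns. The probability that one given urn is empty changes
by at most $e^{-\Omega(k)}$ \cite{EGLNV}, and its extreme values are
studied in \cite{BGP,PYY,BEKK}. Benjamini, Gurel-Gurevich and Peled
\cite{BGP} also determined the independence needed by several Boolean
functions. We know of no earlier limit theorem or lower bound for
infinite urn schemes with $k$-wise independent balls.

Our first theorem settles the question for the odd-occupancy process.
Below, $\sigma$ denotes a random sign, $\P(\sigma=\pm1)=1/2$.

\begin{Th}\label{Th1}
Assume \eqref{al}.
\begin{itemize}
\item[(a)] The process $U_n(\cdot)$ converges weakly to $\upsilon$ in the
uniform metric in every $k_n$-wise independent scheme if and only if
\begin{equation}\label{condU}
\alpha(n/k_n)=o\big(\sqrt{\beta(n)}\big).
\end{equation}
If \eqref{condU} fails, then in some such scheme $U_n(1)$ has a
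non-Gaussian subsequential limit.
\item[(b)] The process $U_n(\cdot)$ converges weakly to $\upsilon$ in
$L^2[0,1]$ in every $k_n$-wise independent scheme if and only if
\begin{equation}\label{condL}
\alpha(n/k_n)=o\big(\sqrt{k_n\beta(n)}\big).
\end{equation}
If \eqref{condL} fails, then in some such scheme $\int_0^1U_n(t)\,dt$ has a
subsequential limit with larger variance than $\int_0^1\upsilon(t)\,dt$.
\end{itemize}
\end{Th}

The second theorem gives the largest possible displacement of the number
of odd urns at and below the threshold \eqref{condU}, with the exact
constant.

\begin{Th}\label{Th2}
Assume \eqref{al}. Let $k_n\ge\log n$, put $a_n=\frac12\alpha(6n/k_n)$, and
suppose that $\liminf a_n/\sqrt{\beta(n)}>0$. In every $k_n$-wise
independent scheme one can write
\[
U_n-\E_0U_n=\sqrt{\beta(n)}\,V_n+a_n\zeta_n,
\]
where $V_n\Rightarrow\upsilon(1)$ and $\P(|\zeta_n|>1+\eps)\to0$ for each
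$\eps>0$. For a suitable exchangeable $k_n$-wise independent scheme this
holds with $\zeta_n=\sigma+o_P(1)$, where $\sigma$ is independent of $V_n$.
\end{Th}

The other two processes need much less independence. Let
$\varphi=(1+\sqrt5)/2$ and
\[
\kappa_F(n)=\log_\varphi\frac{\alpha(n)^2}{b_F(n)},\qquad F\in\{R,M\}.
\]
Both functions are asymptotic to $\theta\log_\varphi n$, and both equal
$\log_\varphi\alpha(n)$ if $\theta<1$.

\begin{Th}\label{Th3}
Assume \eqref{al} and let $F\in\{R,M\}$.
\begin{itemize}
\item[(a)] If $k_n\ge\kappa_F(n)+50\log\log n$ for large $n$, then in every
$k_n$-wise independent scheme $F_n(\cdot)$ converges weakly in the uniform
metric to $\rho$ or $\mu$, respectively. The convergence is joint for
those of $R,M$ that satisfy this condition, and joint with $U_n(\cdot)$ if
\eqref{condU} holds.
\item[(b)] If $k_n\le\kappa_F(n)-50\log\log n$ for large $n$, then there are
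a $k_n$-wise independent scheme, times $m_n\le n$ with $m_n\sim n$, and
numbers $c_n$ with $c_n/\sqrt{b_F(n)}\to\infty$, such that
$(F_{m_n}-\E_0F_{m_n})/c_n\Rightarrow\sigma$.
\end{itemize}
\end{Th}

Condition \eqref{condU} forces $k_n\ge n^{1/2-o(1)}$. It is therefore
necessary and sufficient for the three-dimensional FCLT of \cite{CZ} to
hold in every $k_n$-wise independent scheme. If $\alpha(x)\sim cx^\theta$
with $\theta<1$, then \eqref{condU} means $k_n/\sqrt n\to\infty$,
regardless of $\theta$, and \eqref{condL} means
$k_n/n^{\theta/(2\theta+1)}\to\infty$. We do not decide what happens inside
the window of width $100\log\log n$ left by Theorem~\ref{Th3}.

All three thresholds are caused by urns whose expected content is of
order $k$ or more. Such urns play no part in the Gaussian limit, but
$k$-wise independence allows them to act together. We make them do so by
means of one common random sign. This develops the familiar examples with
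blocks of prescribed parity, see \cite[Th.~16]{BGP} and, for a parity
shared by all blocks, \cite[Th.~13]{She}.

\section{Proof of Theorem~\ref{Th1}}

We first prove three lemmas, which are used for all the theorems. We write
$k=k_n$ and take $n$ large. The letters $C,c$ denote positive constants
that do not depend on $n$ or on the scheme. Potter's bounds
\cite[Th.~1.5.6]{BGT} give, for $0<\eta<\theta$, large $x$ and $xy\ge1$,
\[
\alpha(xy)\le C\alpha(x)\max(y^{\theta-\eta},y^{\theta+\eta}),
\]
and the same for $\Phi$. Consequently, for $1/n\le u\le2$,
\begin{equation}\label{potter}
\sum_i\min(1,unp_i)\le C\beta(n)u^{\theta/2},\qquad
\sum_i(np_i)^{\theta/2}\min(1,np_i)\le C\alpha(n).
\end{equation}
The first sum is at most $2\Phi(un)$. For the second, group the values
$np_i$ dyadically and take $\eta=\theta/4$.

Extend $X_1,\dots,X_n$ by further independent draws. Let $\Pi$ be an
independent Poisson process of rate 1 with arrival times $S_l$. Put
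$\cX=\{(S_l,X_l):l\ge1\}$, and let $T_i$ be the time of the first arrival
in urn $i$. Conditioning on $\Pi$ shows that the factorial moment measures
of $\cX$ of orders up to $k$ are those of a Poisson process with intensity
$\nu=ds\otimes(p_i)$.

\begin{Lem}\label{local}
Let $\nu(B)<\infty$ and let $B_1,\dots,B_d$, $0\le d\le k$, be disjoint
subsets of $B$. Let $f$ be a function of $\cX\cap B$ with $|f|\le1$ which
vanishes unless $\cX$ meets every $B_j$. Then
\[
|\E f-\E_0f|\le2\cdot3^k\,\frac{\nu(B)^{k-d}}{(k-d)!}\prod_{j=1}^d\nu(B_j).
\]
\end{Lem}

\begin{proof}
By inclusion--exclusion, $f=\sum_{S\subset\cX\cap B}\hat f(S)$, where
$\hat f(S)=\sum_{T\subset S}(-1)^{|S\setminus T|}f(T)$. We have
$|\hat f(S)|\le2^{|S|}$, and $\hat f(S)=0$ unless $S$ meets every $B_j$.
The part $f'$ of this sum with $|S|<k$ has the same mean under $\P$ and
$\P_0$, and $f'=f$ if $|\cX\cap B|<k$.

Let $N$ be the number of $k$-subsets of $\cX\cap B$ meeting every $B_j$.
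If $|\cX\cap B|\ge k$, then every set contributing to $f'$ lies in one of
them, and $|f|\le N$. Hence
$|f-f'|\le N\big(1+\sum_{r<k}\binom kr2^r\big)\le3^kN$. Under both laws the
mean of $N$ is at most $\nu(B)^{k-d}\prod_j\nu(B_j)/(k-d)!$.
\end{proof}

If $d$ is fixed, $k\ge c\log n$ and $\nu(B)=o(k)$, then the factor in front
of the product is $O(n^{-K})$ for every $K$.

We next truncate the processes. Let $A=\sqrt{\log n}$. Let $\chi$ equal 1
on $[0,A-1]$, equal 0 on $[A,\infty)$ and be linear in between. With
$g_R(x)=-1$ and $g_M(x)=x$, put
\[
W^F(s)=\sum_i g_F(sp_i)\chi(sp_i)\big(\one\{T_i>s\}-e^{-sp_i}\big),
\qquad F\in\{R,M\},
\]
and define $L^F(s)$ in the same way with $1-\chi$ in place of $\chi$.
Given a level $D=D_n$, call urn $i$ \emph{light} if $np_i\le D$ and
\emph{heavy} otherwise. Let $\hat U_m$ count the odd light urns after $m$
throws, and put
\[
\hat U_n(t)=\frac{\hat U_{[nt]}-\E_0\hat U_{[nt]}}{(\beta(n))^{1/2}},\qquad
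W^U(s)=\hat U_{\Pi(s)}-\E_0\hat U_{\Pi(s)}.
\]

\begin{Lem}\label{light}
Let $k\ge c\log n$, $D\to\infty$ and $D=o(k)$. Then
$\hat U_n(\cdot)\Rightarrow\upsilon$ in the uniform metric. Jointly with
this, $F_n(\cdot)$ converges to its Gaussian limit for every $F\in\{R,M\}$
such that
\begin{equation}\label{late}
\sup_{s\le2n}|L^F(s)|=o_P\big(\sqrt{b_F(n)}\big).
\end{equation}
\end{Lem}

\begin{proof}
\emph{Moments.} For $s\le2n$, each $W^F(s)$ has the form
$\sum_i(f_i-\E_0f_i)$ with $|f_i|\le A$. Here $f_i$ depends only on the
points in
\[
B_i=[0,\min(2n,(A+2D)/p_i)]\times\{i\}
\]
and vanishes if there are none. We have $\nu(B_i)\le A+2D=o(k)$ and
$\sum_i\nu(B_i)\le2n$. Expand a product of $r$ such sums and apply
Lemma~\ref{local} to each term. It follows that for fixed $r,K$, all mixed
moments of order $r$ of $W^R,W^U,W^M$ differ under $\P$ and $\P_0$ by
$O(n^{-K})$, uniformly over times in $[0,2n]$.

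\emph{Finite-dimensional distributions.} Under $\P_0$, the parts removed
by truncation have variance $O(\alpha(n)A^2e^{-A})$ for $R,M$ and at most
$\alpha(n/D)$ for $U$. Both are $o(\alpha(n))$. So the covariances of
\begin{equation}\label{Wn}
\big(W^F(nt)/\sqrt{b_F(n)}\big)_{F=R,U,M},\qquad t\in[0,2],
\end{equation}
converge under $\P_0$ to those of $(\rho,\upsilon,\mu)$. The summands are
independent and uniformly $o(1)$, so all cumulants of order at least three
tend to zero. Thus all mixed moments converge to the Gaussian ones under
$\P_0$, and hence under $\P$.

\emph{Relative compactness.} Let $0\le s<t\le2n$ with $t-s\ge1$, and put
$u=(t-s)/n$. For urn $i$ write $x=sp_i$, $y=tp_i$ and $h=y-x$. For $R$ and
$U$, the increment of the $i$th summand has $r$th absolute
$\P_0$-moment at most $C_r\min(1,h)$. For $M$ and $r\ge2$, the inequality
$|(x\chi(x))'|\le1+x$ gives the bound
\[
C_r\big(h^r(1+y)^re^{-y}+x^re^{-x}\min(1,h)\big)\le C_r'\min(1,h)\min(1,y).
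\]
By \eqref{potter}, these bounds sum over $i$ to at most
$Cb_F(n)u^{\theta/2}$. Also $b_F(n)u^{\theta/2}\ge1$. As in \cite{CZ},
Rosenthal's inequality \cite{Ros},
$\E|\sum Z_i|^r\le C_r\big(\sum\E|Z_i|^r+(\sum\E Z_i^2)^{r/2}\big)$ for
independent centred $Z_i$, now yields
\[
\E_0|W^F(t)-W^F(s)|^r\le C\big(b_F(n)u^{\theta/2}\big)^{r/2}.
\]
For even $r$ the same holds under $\P$, by the comparison of moments. Take
$r>4/\theta$. Kolmogorov's criterion shows that \eqref{Wn} is tight once
$W^F$ is interpolated linearly between integer times. On a unit interval
with $j$ arrivals, $W^F$ changes by at most $(A+2)(j+1)$. This is uniformly
$O_P(\log^2n)$, so \eqref{Wn} converges in the uniform metric.

\emph{Discrete time.} We have $\sup_{t\le1}|S_{[nt]}/n-t|\to0$ and
$\sup_{m>\log n}|S_m/m-1|\to0$ in probability. Times $m\le\log n$ are
negligible, because $0\le F_m\le m$. Put $\Psi(s)=\E_0\hat U_{\Pi(s)}$. Using
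$0\le e^{-mp}-(1-p)^m\le mp^2e^{-mp}$ for $p\in[0,1]$, we get
\begin{align*}
\hat U_m-\E_0\hat U_m&=W^U(S_m)+[\Psi(S_m)-\Psi(m)]+O(1),\\
R_m-\E_0R_m&=(W^R+L^R)(S_m)+[\Phi(S_m)-\Phi(m)]+O(1),\\
M_m-\E_0M_m&=\tfrac m{S_m}(W^M+L^M)(S_m)+[m\Phi'(S_m)-m\Phi'(m)]+O(1).
\end{align*}
The functions $\Psi\le\Phi$ are increasing and concave and vanish at 0.
Moreover, $s^2|\Phi''(s)|\le C\alpha(s)$ for large $s$ by \eqref{potter}. So
if $m>\log n$ and $S_m\ge m/2$, each square bracket is at most
$Cb_F(m)|S_m-m|/m$ in absolute value. Doob's inequality on dyadic blocks
gives
\[
\E\max_{m\le n}\frac{b_F(m)|S_m-m|}m\le C\sum_{2^j\le n}b_F(2^{j+1})2^{-j/2}
=o\big(\sqrt{b_F(n)}\big),
\]
since $b_F(x)=o(x)$ and $b_F$ has positive index. A random change of time
in \eqref{Wn} completes the proof.
\end{proof}

All our examples have the following form. Take $q\in(0,1/2]$ and a finite
set $I\not\ni1$ of urns with
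\begin{equation}\label{room}
\sum_{i\in I}p_i/q\le p_1/2.
\end{equation}
Let $G=(G_1,\dots,G_n)$ be independent labels, equal to $i\in I$ with
probability $p_i/q$, to $i\notin I\cup\{1\}$ with probability $p_i$, and to
1 otherwise. A ball with $G_l\notin I$ goes to urn $G_l$. The balls with
$G_l=i\in I$ form \emph{group} $i$. Each of them carries a bit, and goes to
urn $i$ if the bit is 1 and to urn 1 otherwise. Independent
Bernoulli$(q)$ bits produce independent balls with law $(p_i)$, and we use
$\P_0$ for this case too.

Let $h_i$, $i\in I$, be a function of $G$ and of the bits of group $i$,
with $|h_i|\le1$. Say that $h_i$ has \emph{order} $d$ if, under $\P_0$ and
given $G$, it is orthogonal to every function of at most $d$ of these
bits. Take $\sigma$ independent of $G$. Given $(G,\sigma)$, let the bits have
density $\prod_{i\in I}(1+\sigma h_i)$ with respect to $\P_0$. A superscript
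0 marks quantities computed from the same $G$ and from fresh independent
bits. These quantities and $G$ are jointly independent of $\sigma$, and the
two allocations agree outside the urns $I\cup\{1\}$.

\begin{Lem}\label{constr}
If all $h_i$ have order $d$, then the balls are $(2d+1)$-wise independent
with law $(p_i)$. If $Y_i$ is a function of the set of balls in urn $i$,
then
\[
\sum_{i\in I}(Y_i-Y_i^0)=\sigma\Delta+Z,\qquad
\Delta=\sum_{i\in I}\E_0(h_iY_i\mid G),\qquad
\E Z^2\le3\sum_{i\in I}\E_0Y_i^2 .
\]
\end{Lem}

\begin{proof}
Given $G$ only, the density of the bits is the sum of $\prod_{i\in S}h_i$
over all $S\subset I$ of even size. Fix at most $2d+1$ balls. If
$S\ne\emptyset$, some group in $S$ contains at most $d$ of them, so the term
for $S$ does not change the law of their bits. This proves the first
claim. Given $(G,\sigma)$, the differences $Y_i-Y_i^0$ are independent, with
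means $\sigma\E_0(h_iY_i\mid G)$ and variances at most
$3\E_0(Y_i^2\mid G)$.
\end{proof}

The proof of Theorem~\ref{Th1} now takes three steps. Write
$\xi_i(m)=(-1)^{J_i(m)}$.

\paragraph{Step 1: Sufficiency in the uniform metric.}
Assume \eqref{condU}. Then $k\ge n^{1/3}$, and by regular variation
\eqref{condU} remains true when $k$ is divided by a constant. Hence there is
$D\to\infty$ with $D=o(k)$ and $\alpha(n/D)=o(\sqrt{\beta(n)})$. There are at
most $\alpha(n/D)$ heavy urns, so Lemma~\ref{light} gives the result.

\paragraph{Step 2: Sufficiency in $L^2$.}
Assume \eqref{condL}. In the same way, choose $D=o(k)$ with
$\alpha(n/D)=o(\sqrt{D\beta(n)})$. Necessarily $D\ge n^{\theta/4}$. Let $Z(m)$
be the sum of $\xi_i(m)$ over the heavy urns. We shall show that
\begin{equation}\label{L2}
\frac1n\,\E\int_0^{2n}Z(\Pi(s))^2\,ds=o(\beta(n)).
\end{equation}
For $m<n$ we have $\int_0^{2n}\P(\Pi(s)=m)\,ds=\P(S_{m+1}\le2n)\ge1/2$.
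So \eqref{L2} gives $n^{-1}\sum_{m<n}\E Z(m)^2=o(\beta(n))$. The same bound
under $\P_0$ controls the centring. Therefore
$U_n(\cdot)-\hat U_n(\cdot)\to0$ in $L^2[0,1]$ in probability, and
Lemma~\ref{light} applies.

To prove \eqref{L2}, split the heavy urns into $O(\log n)$ classes
$H=\{i:p<p_i\le2p\}$, where $p=2^jD/n$, $j\ge0$. Fix a class of size
$N\le n$ and a time window of length $D/p\le n$ with its uniform
probability measure. The function $s\mapsto\xi_i(\Pi(s))$ is a unit vector
in $L^2$ of the window. Let $P_i$ be the orthogonal projection onto it, and
let $K=\sum_{i\in H}P_i$. The Gram matrix of these vectors has the same norm
as $K$, so
\[
\Big\|\sum_{i\in H}\xi_i(\Pi(\cdot))\Big\|^2\le N\|K\|.
\]
The point of this bound is that the kernel $\xi_i(\Pi(s))\xi_i(\Pi(t))$ of
$P_i$ depends only on the arrivals inside the window. Its $\P_0$-mean is
$e^{-2p_i|t-s|}$, whence $\|\E_0K\|\le N/D$.

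We estimate $K-\E_0K$ by Rudelson's argument \cite{Rud}. The
noncommutative Khintchine inequality \cite{LP} states that
$\E\tr(\sum\sigma_iA_i)^{2r}\le C_r\tr(\sum A_i^2)^r$ for self-adjoint
operators $A_i$ of finite rank and independent random signs $\sigma_i$. Fix
an integer $r>4/\theta^2$ and put $x=(\E_0\tr(K-\E_0K)^{2r})^{1/(2r)}$.
Symmetrisation and $P_i^2=P_i$ give
\[
x^{2r}\le C\,\E_0\tr K^r\le CN\,\E_0\|K\|^r\le CN(N/D+x)^r .
\]
Hence $x\le C(N/D+N^{1/r})$.

Now $\tr(K-\E_0K)^{2r}$ is a sum of $N^{2r}$ terms bounded by $2^{2r}$. Each
depends on the points of $\cX$ in a set of intensity at most $4rD=o(k)$. By
Lemma~\ref{local} with $d=0$, the $\P$-mean of the sum is at most
$x^{2r}+1$. Thus $\E\|K\|\le C(N/D+n^{1/r})$.

Cover $[0,2n]$ by windows of total length at most $3n$, and sum over the
classes by Minkowski's inequality. The square root of the left-hand side
of \eqref{L2} is at most
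\[
C\alpha(n/D)D^{-1/2}+C\big(n^{1/r}\alpha(n/D)\log n\big)^{1/2}.
\]
The first term is $o(\sqrt{\beta(n)})$ by the choice of $D$. So is the
second, because $\alpha(n/D)\le n^{\theta-\theta^2/4+o(1)}$.

\paragraph{Step 3: Necessity.}
Pass to a subsequence on which $\alpha(n/k)\ge c\sqrt{\beta(n)}$ in case (a),
or $\alpha(n/k)\ge c\sqrt{k\beta(n)}$ in case (b). We may increase $k$ to the
largest integer with this property. The inequality then becomes an
asymptotic equality, $k\to\infty$ and $k=o(n)$. Take $q=1/2$ and
$I=\{i:4k\le np_i<8k\}$. Then $|I|\sim(4^{-\theta}-8^{-\theta})\alpha(n/k)$,
and \eqref{room} holds because $\alpha(x)=o(x)$.

Let $n'=[n/2]$, and let $E_i$ be the event that more than $k$ of the first
$n'$ balls belong to group $i$. By Chebyshev's inequality,
$\P(E_i^c)\le C/k$. On $E_i$, a function of the bits of group $i$ has order
$k$ if it changes sign whenever the bit of one of these early balls is
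flipped.

For (a), take $h_i=\one_{E_i}\xi_i(n)$ and $Y_i=\xi_i(n)$. Then
$\Delta=|I|(1+o_P(1))$. By Lemma~\ref{constr},
$U_n(1)\Rightarrow\upsilon(1)+a\sigma$, with $a>0$ and independent terms. The
characteristic function of this limit has zeros, so the limit is not
Gaussian.

For (b), put
\[
Y_i'=\frac1n\sum_{0\le m<n'}\xi_i(m),\qquad
Y_i''=\frac1n\sum_{n'\le m<n}\xi_i(m),\qquad Y_i=Y_i'+Y_i'',
\]
and take $h_i=\one_{E_i}\sgn Y_i''$. For $m_1\le\dots\le m_4$,
\[
\E_0\,\xi_i(m_1)\xi_i(m_2)=(1-2p_i)^{m_2-m_1},\qquad
\E_0\prod_{j=1}^4\xi_i(m_j)=(1-2p_i)^{m_2-m_1+m_4-m_3}.
\]
Hence $\E_0Y_i^2\le C/k$, $\E_0(Y_i'')^2\ge c/k$ and
$\E_0(Y_i'')^4\le C/k^2$. H\"older's inequality gives
$\E_0|Y_i''|\ge ck^{-1/2}$. Under $\P_0$, the variable $\xi_i(n')Y_i''$ is
independent of the first $n'$ draws, so
$|\E_0(Y_i'\sgn Y_i'')|\le|\E_0(Y_i'\xi_i(n'))|\le C/k$. It follows that
$\E_0h_iY_i\ge ck^{-1/2}$.

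Thus $\Delta_n=\Delta/(2\sqrt{\beta(n)})$ satisfies $\E\Delta_n\ge c$ and
$\E\Delta_n^2\le C$, and Lemma~\ref{constr} gives
\[
\int_0^1U_n(t)\,dt=\int_0^1U_n^0(t)\,dt-\sigma\Delta_n+o_P(1).
\]
Along a further subsequence, $(\int U_n^0,\Delta_n)$ converges in law to a
pair $(\int\upsilon,\Delta_\infty)$ with $0<\E\Delta_\infty^2<\infty$. The sign
$\sigma$ is independent of this pair. So the variance of the limit exceeds
that of $\int\upsilon$ by $\E\Delta_\infty^2$. \qed

\section{Proof of Theorem~\ref{Th2}}

We need two more tools. Write $(x)_r=x(x-1)\cdots(x-r+1)$. The first lemma
is proved in the Appendix. Its part (i) is a form of the exponential bound
of \cite{EGLNV} with an explicit base, and is used only for
Theorem~\ref{Th3}.

\begin{Lem}\label{poly}
Let $k\ge12$ and $\lambda>0$. Let $N$ be a non-negative integer random
variable with $\E(N)_r=\lambda^r$ for $r\le k$, and put
$w_j=e^{-\lambda}\lambda^j/j!$.
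\begin{itemize}
\item[(i)] $|\P(N=0)-e^{-\lambda}|\le Ck^{21}\varphi^{-k}(1+\lambda)^{-6}$,
where $C$ is an absolute constant.
\item[(ii)] If $\eps>0$ and $\lambda\le(1-\eps)k/3$, then
$\sum_j|\P(N=j)-w_j|\le Ce^{-ck}$, where $C,c>0$ depend only on $\eps$.
\end{itemize}
\end{Lem}

The second lemma supplies functions of high order.

\begin{Lem}\label{orth}
Let $0<q<1/2$, $N>d$ and $a(u)=1-q+qu$. Let $g$ be a real polynomial
divisible by $u^{d+1}$ such that $|g|$ has mean at most 1 on the unit
circle. Then
\[
h(j)=\frac1{2\pi\mathrm i}\oint_{|u|=1}g(u)\,u^{-j}
\Big(\frac{a(u)}{a(1/u)}\Big)^{N-d}\frac{du}u
\]
is real and $|h|\le1$. If $J$ is the sum of $N$ independent
Bernoulli$(q)$ bits, then $h(J)$ is orthogonal to every function of at most
$d$ of the bits.
\end{Lem}

\begin{proof}
On the unit circle $a(1/u)=\overline{a(u)}$, which gives the first claim.
For $0\le r\le d$ we have $\E[(J)_ru^{-J}]=(N)_rq^ru^{-r}a(1/u)^{N-r}$. So
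$\E[(J)_rh(J)]$ is a multiple of the constant term of the polynomial
\[
u^{-d}g(u)\,\big((1-q)u+q\big)^{d-r}a(u)^{N-d},
\]
and this term is zero. By symmetry, $h(J)$ is orthogonal to every product
of $r\le d$ bits.
\end{proof}

The assumptions of Theorem~\ref{Th2} imply $k=o(n)$.

\paragraph{Step 1: Upper bound.}
Take $D=k/\log k$ and $V_n=\hat U_n(1)$. By Lemma~\ref{light},
$V_n\Rightarrow\upsilon(1)$. The remainder is
\[
a_n\zeta_n=-\frac12\sum_{np_i>D}\big(\xi_i(n)-\E_0\xi_i(n)\big).
\]
The number of terms is at most $\alpha(n/D)$, which is both $o(a_n^2)$ and
$O(a_n\log^2k)$. The means contribute at most
$1+\alpha(n/D)e^{-2D}=o(a_n)$. Fix $\eps\in(0,1)$. Apart from the means, the
urns with $np_i>(1-\eps)k/6$ contribute at most
$((1-\eps)^{-\theta}+o(1))a_n$.

Let $i\ne j$ be two of the other heavy urns. Define $\lambda'$ by
$(1-e^{-2\lambda'})/2=p_i+p_j$. Given the draws, let $N_1,\dots,N_n$ be
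independent Poisson$(\lambda')$ variables, with $N_l$ conditioned to be odd
if $X_l\in\{i,j\}$ and even otherwise. Unconditionally, they are $k$-wise
independent and Poisson$(\lambda')$. Their sum $N$ satisfies the assumption of
Lemma~\ref{poly} with $\lambda=n\lambda'\in[2D,(1-\eps/2)k/3]$, and
$(-1)^N=\xi_i(n)\xi_j(n)$. By part (ii),
\[
|\E\,\xi_i(n)\xi_j(n)|\le e^{-4D}+Ce^{-ck}.
\]
So the sum of $\xi_i(n)$ over these urns has second moment $o(a_n^2)$. Since
$\eps$ is arbitrary, the first assertion follows.

\paragraph{Step 2: The extremal scheme.}
Fix a small $\eps>0$ and take
\[
d=[k/2],\qquad q=\eps/8,\qquad I=\{i:\ (1+\eps)k/6\le np_i<k/\eps\}.
\]
Again \eqref{room} holds because $\alpha(x)=o(x)$. Call a group of size $N$
good if $(1+\eps/2)k/6\le Nq\le2k/\eps$. Each group is good with probability
tending to 1, uniformly in $i\in I$. Put $h_i=0$ for the other groups. For a
good group, $d<N=O(k)$, and we set
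\begin{gather*}
\omega=\frac{2q(N-d)}{1-2q},\qquad m=[Nq+\omega],\qquad w=[k^{3/4}],\\
g(u)=\sum_{|r|<w}\Big(1-\frac{|r|}w\Big)(-u)^{m+r}.
\end{gather*}
Since $m\ge3Nq-qk-1\ge k/2+\eps k/8-1$, the polynomial $g$ is divisible by
$u^{d+1}$. Also $g(-e^{\mathrm i\psi})=e^{\mathrm im\psi}\mathcal F_w(\psi)$,
where $\mathcal F_w\ge0$ is the Fej\'er kernel, which has mean 1. By
Lemma~\ref{orth}, $h_i=h(J_i(n))$ has order $d$. By Lemma~\ref{constr}, the
scheme is $k$-wise independent. It is exchangeable, because $h_i$ depends
only on $N$ and $J_i(n)$.

We have $\arg a(-e^{\mathrm i\psi})=-q\psi/(1-2q)+O(|\psi|^3)$. Therefore
\[
(-1)^jh(j)=\frac1{2\pi}\int_{-\pi}^{\pi}\mathcal F_w(\psi)
\exp\big\{\mathrm i(m-\omega-j)\psi+\mathrm i\,O(k|\psi|^3)\big\}\,d\psi .
\]
The kernel has mass $o(1)$ outside $|\psi|\le k^{-2/3}$. So $(-1)^jh(j)\to1$
uniformly for $|j-Nq|\le k^{3/5}$, and $\E_0h_i\xi_i(n)\to1$ uniformly in
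$i\in I$. With $Y_i=\xi_i(n)$, each term of $\Delta$ is at most 1, so
$\Delta=|I|(1+o_P(1))$. Hence
\[
U_n=U_n^0-\tfrac12\sigma|I|+o_P(a_n).
\]
Finally, $|I|/(2a_n)\to(1+\eps)^{-\theta}-(\eps/6)^\theta$. Let $\eps$ tend to
zero sufficiently slowly, take $V_n=U_n^0(1)$, and rename $-\sigma$ as
$\sigma$. \qed

\section{Proof of Theorem~\ref{Th3}}

\paragraph{Step 1: First arrivals in two urns.}
For (a), it suffices by Lemma~\ref{light} to prove \eqref{late}. In doing so
we may decrease $k$ to $\lceil\kappa_F(n)+50\log\log n\rceil$. Put
$\delta=k^{21}\varphi^{-k}$. Since $50\log\varphi>24$,
\begin{equation}\label{delta}
\alpha(n)^2\delta\le Cb_F(n)(\log n)^{-3}.
\end{equation}

Let $i\ne j$. By the Mecke formula for $\Pi$, the density of $(T_i,T_j)$ at
$(s,t)$ is $p_ip_j\P(N=0)$, where $N$ is obtained as follows. Insert
arrivals at $s$ and $t$, condition the corresponding draws to be $i$ and
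$j$, and count the other points in
$([0,s)\times\{i\})\cup([0,t)\times\{j\})$. This conditioning does not change
the law of $\Pi$, and leaves the other draws $(k-2)$-wise independent. So
the first $k-2$ factorial moments of $N$ are those of
Poisson$(sp_i+tp_j)$.

Put $\tau_i=p_iT_i$. By Lemma~\ref{poly}(i) and the same argument for one
urn, the densities of $\tau_i$ and of $(\tau_i,\tau_j)$ are
\begin{equation}\label{dens}
e^{-x}+O\big(\delta(1+x)^{-6}\big)\quad\text{and}\quad
e^{-x-y}+O\big(\delta(1+x)^{-3}(1+y)^{-3}\big).
\end{equation}

\paragraph{Step 2: The remainder is uniformly small.}
Let $g=|g_F|(1-\chi)$. This function is non-decreasing and
$(A+1)$-Lipschitz, and $g(x)\le x\one\{x>A-1\}$. Up to sign,
\[
L^F(s)=\sum_i g(sp_i)\big(\one\{\tau_i>sp_i\}-e^{-sp_i}\big),
\]
and at most $\alpha(n)$ urns contribute on $[0,2n]$.

Take any partition of $[0,2n]$. Let $\eta_{il}(x)$ be the increment of
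$s\mapsto g(sp_i)\one\{x>sp_i\}$ over its $l$th interval. Then
$\sum_l|\eta_{il}(x)|\le2g(x)$. With
$\|\eta\|=\int_0^\infty|\eta(x)|(1+x)^{-3}dx$, this gives
$\sum_l\|\eta_{il}\|\le1$. Put
$\bar\eta_{il}=\eta_{il}(\tau_i)-\E_0\eta_{il}(\tau_i)$. By \eqref{dens},
\[
\sum_l\E\bar\eta_{il}^2\le C(A^2e^{-A}+\delta),\qquad
|\E\,\bar\eta_{il}\bar\eta_{jl}|\le C\delta\|\eta_{il}\|\,\|\eta_{jl}\|
\quad(i\ne j).
\]
So for every partition, the expected sum of the squared increments of
$L^F$ is at most $v=C(\alpha(n)A^2e^{-A}+\alpha(n)^2\delta)$.

We use the Rademacher--Menshov argument. Bisect $[0,2n]$ repeatedly until
the mesh is at most 1. The value of $L^F$ at a grid point is a sum of at
most one increment from each of the $O(\log n)$ levels. So the maximum of
$|L^F|$ over the grid has second moment at most $Cv\log^2n$. This is
$o(b_F(n))$ by \eqref{delta}. The displayed sum for $L^F$ has only downward
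jumps, and slope at most $A+2$ between them. Its supremum in absolute value
therefore exceeds the maximum over the grid by at most $A+2$. This proves
\eqref{late} and part (a).

\paragraph{Step 3: Choice of urns for the lower bound.}
For (b), we may increase $k$ to $[\kappa_F(n)-50\log\log n]$. Put
\[
d=[k/2],\qquad\lambda_*=d/\sqrt5,\qquad q=d^{-3}.
\]
For fixed $\eps\in(0,1)$, the number of urns with
$\lambda_*\le np_i<(1+\eps)\lambda_*$ is asymptotic to
$(1-(1+\eps)^{-\theta})\alpha(n/\lambda_*)$. By Potter's bounds it eventually
exceeds $\alpha(n)d^{-2}$. This remains true if $\eps\to0$ slowly enough.

By the pigeonhole principle, there are $x\in[\lambda_*,(1+\eps)\lambda_*]$ and
a set $I$ of $[\alpha(n)d^{-4}]$ urns with $np_i\in[x,x+1)$. Put
$m=m_n=[n\lambda_*/x]$. Then $m\le n$, $m\sim n$, and $|mp_i-\lambda_*|\le1$
for $i\in I$. Also $\sum_{i\in I}p_i/q\le2\alpha(n)/n\to0$, so \eqref{room}
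holds.

\paragraph{Step 4: The common bias.}
Let $N$ be the number of members of group $i$ among the first $m$ balls,
and put $\lambda=Nq$. Call the group good if $|\lambda-\lambda_*|\le2$. This has
probability $1-O(d^{-2})$. For a good group take $h_i=h(J_i(m))$, where $h$
is given by Lemma~\ref{orth} with $g(u)=u^{d+1}$. Otherwise take $h_i=0$.
The scheme is $k$-wise independent by Lemma~\ref{constr}.

For a good group, $\E_0(h_i\one\{J_i(m)=0\}\mid G)=(1-q)^Nh(0)$. Move the
contour defining $h(0)$ to $u=-e^{\mathrm i\psi}/\varphi$. On this circle,
$u-1/u=\cos\psi-\mathrm i\sqrt5\sin\psi$ and
\[
(1-q)^N\Big(\frac{a(u)}{a(1/u)}\Big)^{N-d}
=\exp\big\{\lambda(u-1/u-1)+O(d^{-2})\big\}.
\]
Hence $(-\varphi)^{d+1}(1-q)^Nh(0)$ equals
\[
\frac1{2\pi}\int_{-\pi}^\pi
e^{\lambda(\cos\psi-1)+\mathrm i((d+1)\psi-\sqrt5\lambda\sin\psi)}d\psi+O(d^{-2})
\sim(2\pi\lambda_*)^{-1/2},
\]
uniformly over good groups. For the last relation, substitute
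$\psi=z/\sqrt\lambda$, and use $d+1-\sqrt5\lambda=O(1)$ and dominated
convergence.

Put $c_n=|I|\varphi^{-d-1}(2\pi\lambda_*)^{-1/2}$ if $F=R$, and multiply this by
$\lambda_*$ if $F=M$. Then
\[
c_n^2\ge c\,\alpha(n)^2d^{-9}\varphi^{-k}\ge c\,b_F(n)(\log n)^{15}.
\]
Apply Lemma~\ref{constr} with $Y_i=g_F(mp_i)\one\{J_i(m)=0\}$. We get
$\Delta=\pm c_n(1+o_P(1))$ with a deterministic sign, and
$\E Z^2\le3|I|d^2\le3\alpha(n)$. With probability tending to 1, urn 1 is
occupied at time $m$ in both allocations. Finally,
$F_m^0-\E_0F_m=O_P(\sqrt{b_F(n)})$ by part (a) for independent balls. Thus
$(F_m-\E_0F_m)/c_n\Rightarrow\sigma$. \qed

\section*{Appendix}

Here we prove Lemma~\ref{poly} by bounding indicators from both sides by
polynomials. Placing the zeros in pairs of adjacent integers is standard in
discrete moment problems \cite{Prekopa,PYY}. The density of the zeros is
borrowed from the Vershik--Kerov--Logan--Shepp limit shape of random
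partitions, see \cite{BOO}. The Bessel functions occurring there also
suggested Lemma~\ref{orth}. No result on partitions is used.

Let $\ell$ be the largest even integer below $k$, and suppose first that
$\lambda\le\ell/2$. Let $Y=\ell+2\lambda\cos\Theta$, with $\Theta$ uniform on
$[0,\pi]$, and put $H(y)=\E\min(y,Y)$ for $y\ge0$. This function is
non-decreasing and 1-Lipschitz. It equals $y$ on $[0,\ell-2\lambda]$, and
$H(2\ell)=\ell$. For $1\le r\le\ell/2$, let $z_r$ be the least integer with
$H(z_r)\ge2r$. Then $z_1\ge2$, $z_{r+1}\ge z_r+2$ and $z_r\le2\ell$. The
polynomial
\[
P(x)=x\prod_{r=1}^{\ell/2}(x-z_r+1)(x-z_r)
\]
has simple zeros and is non-negative on the non-negative integers. It
vanishes at $0,1,\dots,K$, where $K=2[\ell/2-\lambda]>\ell-2\lambda-2$.

Fix an integer $i$ with $0\le i\le K$. The polynomials
\[
Q(x)=\frac{P(x)}{(x-i)P'(i)}\qquad\text{and}\qquad
Q(x)\,\frac{K+1-x}{K+1-i}
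\]
have degree at most $k$ and agree with $\one\{x=i\}$ on $\{0,\dots,K\}$. On
the larger integers, one is non-negative and the other is non-positive.
Their means at $N$ equal their Poisson means, so
\begin{equation}\label{sand}
|\P(N=i)-w_i|\le\sum_{j>K}j\,w_j\frac{P(j)}{|P'(i)|}.
\end{equation}

Put $V(x)=\int\log|x-y|\,dH(y)$. The counting function of the positive
zeros of $P$ differs from $H$ by at most 3, and agrees with $H$ at 0 and
$2\ell$. For an integer $x\ge0$, the function $f_x(y)=\log\max(1,|x-y|)$ has
variation at most $2\log(2\ell+1)$ on $[0,2\ell]$. Also
$|\int f_x\,dH-V(x)|\le2$. Integration by parts shows that the sum of $f_x$
over the positive zeros is within $6\log(2\ell+1)+2$ of $V(x)$. Hence
\[
P(j)\le Cj\ell^6e^{V(j)},\qquad|P'(i)|\ge c\ell^{-6}e^{V(i)}.
\]

Let $\Lambda(x)=V(x)+x\log(e\lambda/x)$, with $\Lambda(0)=V(0)$, and let
$\gamma(u)=\arcosh\max(1,|u|/(2\lambda))$. We have
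$V(x)=\E\int_{x-Y}^x\log|v|\,dv$. Jensen's formula gives
$\E\log|u+2\lambda\cos\Theta|=\log\lambda+\gamma(u)$, so
$\Lambda'(x)=-\gamma(\ell-x)$. Using $j!\ge(j/e)^j$, we obtain
\[
w_j\frac{P(j)}{|P'(i)|}\le Cj\ell^{12}e^{-\lambda}(e\lambda/i)^i
\exp\Big\{-\int_{\ell-j}^{\ell-i}\gamma(u)\,du\Big\},
\]
where $(e\lambda/i)^i=1$ for $i=0$. If $j>K$, then $\ell-j<2\lambda+1$. Also
$\gamma(u)>1$ for $|u|\ge2\ell$, which gives an additional factor
$e^{-(j-3\ell)}$ when $j>3\ell$. Summing in \eqref{sand}, we arrive at
\begin{equation}\label{atom}
|\P(N=i)-w_i|\le C\ell^{15}e^{-\lambda}(e\lambda/i)^i
\exp\Big\{-\int_{[2\lambda+1,\ \ell-i]}\gamma(u)\,du\Big\},
\end{equation}
where the integral over an empty interval is zero.

\paragraph{Proof of (ii).}
We may take $k$ large. If $i\le k/3$, then
$\ell-i-2\lambda-1\ge2\eps k/3-3$, and in particular $i\le K$. For
$u\ge2\lambda+\eps k/3$ we have $\gamma(u)\ge\arcosh(1+\eps/2)$. So the integral
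in \eqref{atom} is at least $ck$, while $e^{-\lambda}(e\lambda/i)^i\le1$. Thus
the two laws differ by at most $Ce^{-ck}$ in total on $[0,k/3]$. The Poisson
mass outside this interval is at most $e^{-ck}$, and (ii) follows.

\paragraph{Proof of (i).}
For $s>0$,
\[
\int_0^\infty(s-\gamma(u))^+du=\int_0^s2\lambda\cosh v\,dv=2\lambda\sinh s .
\]
Since $\gamma=0$ on $[0,2\lambda]$, the integral in \eqref{atom} with $i=0$ is
at least
\[
\int_0^\ell\min(s,\gamma(u))\,du-s\ge(\ell-1)s-2\lambda\sinh s .
\]
Take $s=\log\varphi$, for which $2\sinh s=1$. Then $\lambda$ cancels in
\eqref{atom}, and
\begin{equation}\label{gold}
|\P(N=0)-e^{-\lambda}|\le Ck^{15}\varphi^{-k}.
\end{equation}

If $\lambda>\ell/2$, thin $N$ binomially to mean $\ell/2$. This preserves the
Poisson form of the first $k$ factorial moments and cannot decrease
$\P(N=0)$. So both $\P(N=0)$ and $e^{-\lambda}$ are at most
$e^{-\ell/2}+Ck^{15}\varphi^{-k}$. Since $e^{1/2}>\varphi$, \eqref{gold} holds
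for all $\lambda$. This proves (i) for $\lambda\le2k$.

For $\lambda>2k$, put $m=[k/2]\ge6$. The Charlier polynomial
$\sum_r\binom mr(-\lambda)^{-r}(x)_r$ equals 1 at zero and has Poisson second
moment $m!/\lambda^m$. Hence both $\P(N=0)$ and $e^{-\lambda}$ are at most
$(m/\lambda)^m\le Ck^62^{-k}\lambda^{-6}$, which completes the proof. \qed

\end{document}
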